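# Reweighted Centers and Near-Optimal Ellipsoidal Rounding of Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper aims to bring the ellipsoids that come from weighted centers of a polytope down to the best possible scale factor, and to compute them quickly. Let $X$ be a full-dimensional polytope in $R^n$ given by $m$ inequalities, with no symmetry assumed. Freund showed that the w-center of $X$ carries contained and containing ellipsoids with scale factor $1/\bar w-1\ge m-1$, where $\bar w$ is the smallest weight.

We show that, for $1/n\le\epsilon\le1$, averaging over $O(1+\epsilon^{-1}\ln(m/n))$ successively reweighted centers gives the factor $(1+\epsilon)n$. The contained ellipsoid has at least $e^{-\epsilon n}$ times the largest possible volume. No factor below $n$ is possible in general.

We then give a randomized algorithm that finds these ellipsoids in $\tilde O((mn+n^\omega)(L+\epsilon^{-3}))$ real-number operations. It starts from an interior point whose slacks are within a factor $e^L$ of their maxima, and $\omega$ is the exponent of matrix multiplication. For fixed $\epsilon$, this is the cost of $\tilde O(L)$ dense least-squares problems.

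## I. Introduction

Our aim is to approximate a polytope by an ellipsoid almost as well as John's theorem [14] allows, using weighted centers. Throughout,
$$X=\{x\in R^n\mid Ax\le b\}$$
is bounded and has an interior. The rows $a_1^T,\dots,a_m^T$ of $A$ are nonzero, and $s(x)=b-Ax$. We write $\mathrm{vol}^*$ for the largest volume of an ellipsoid contained in $X$.

### Ellipsoids from Weighted Centers

Given positive weights $w_i$ with sum one, the w-center of $X$ maximizes $\sum_iw_i\ln s_i(x)$. Extending work of Sonnevend [22], Freund [12, Theorem 2.1] constructed ellipsoids $E_{IN}\subset X\subset E_{OUT}$ about this point. The outer one is the inner one enlarged by $(1-\bar w)/\bar w$, where $\bar w=\min_iw_i$. This factor is at least $m-1$ for every $w$. In contrast, the contained ellipsoid of largest volume has factor $n$, which cannot be improved for a simplex.

In Section II we let each center determine the weights for the next. After $T$ rounds, with $T$ a power of two, the averaged center and ellipsoid have scale factor at most
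$$e^{\gamma}\min\{2n,\ n+2\sqrt{n\gamma}+n\gamma\},\qquad \gamma=\frac1T\ln\frac1{n\bar w}.$$
One round gives Freund's order $1/\bar w$. Two rounds give $2\sqrt{n/\bar w}$, and the bound tends to $n$ as $T$ grows.

### The Cost of the Construction

The remaining sections show how to compute the centers, and prove the following.

**Theorem 1.1.** Suppose we are given $x^0\in\operatorname{int}X$ and $L\ge1$ such that $s(x)\le e^Ls(x^0)$ for all $x\in X$. Let $1/n\le\epsilon\le1$. With high probability, Algorithm 2 uses
$$\tilde O\big((mn+n^\omega)(L+\epsilon^{-3})\big)$$
operations and returns a point $\hat x$ and an ellipsoid $F$ centered at the origin such that
$$\hat x+F\subset X\subset\hat x+(1+\epsilon)nF,\qquad \operatorname{vol}F\ge e^{-\epsilon n}\,\mathrm{vol}^*.$$

If $X$ lies between balls of radii $1$ and $R\ge2$ about $x^0$, we may take $L=\ln(1+R)$.

### Relation to Earlier Algorithms

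For general polytopes, factors near $n$ have been obtained by solving the maximum volume problem with interior point methods. Following Khachiyan and Todd [15], Nemirovski [20] and Anstreicher [1] did this in $O(m^{3.5})$ operations times a logarithm of $m$, $R$ and the inverse accuracy. Lee and Sidford [17] obtain the weaker factor $O(n)$ in $\tilde O(\sqrt n(\operatorname{nnz}(A)+n^2)L)$ operations, which is $\tilde O(mn^{1.5}L)$ for dense $A$.

For centrally symmetric polytopes, whose center is known in advance, Cohen, Cousins, Lee and Yang [9] need only $O(\epsilon^{-1}\ln(m/n))$ rounds of reweighting. Section II attains this count without symmetry.

The related linear programming algorithms of van den Brand et al. [3] and of Jiang, Kyng and Zöcklein [13] cost $\tilde O(mn+n^{2.5})$ and $m^{\omega+o(1)}$ operations per digit, respectively. The first follows a weighted central path and the second an unweighted one.

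Theorem 1.1 improves the earlier rounding bounds for dense $A$ and fixed $\epsilon$. It does not supersede [1], [20] at very high accuracy, or [17] for very sparse $A$.

### Sources of the Methods

Our weights are the $\ell_1$ weights of Lewis [19], which Lee and Sidford [18] identified as the natural weights for path following. The telescoping of multiplicative updates comes from [9], and Proposition 2.1 is a stable form of John's argument.

Centering by a first-order method over an $\ell_1$ ball, after a single factorization, is the approach of [13]. Our first-order method nests the prox method of Nemirovski [21], using the relaxed proximal subproblems of Carmon et al. [5]. See also [6] for the role of Euclidean row norms. To answer adaptive queries, we use a sketch only to propose candidates, as in [4], and we subsample a fixed projection, in the spirit of [8].

### Notation and Quoted Results

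The vector of ones is $\mathbf 1$, and $\|z\|_Q^2=z^TQz$. We take $\omega$ to be any number such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Arithmetic, comparisons, square roots, $\exp$, $\ln$ and uniform random draws each count as one operation. We make no claim about bit complexity.

Put $\Lambda=\ln(2mL/\epsilon)$. The symbol $\tilde O$ hides powers of $\Lambda$, and *polynomially bounded* means at most $e^{O(\Lambda)}$. *With high probability* (w.h.p.) means with probability at least $1-e^{-c\Lambda}$ for any prescribed constant $c$. Elsewhere $c$ denotes a sufficiently large constant. Matrices are compared in the semidefinite order. Besides standard tail bounds, we use two results.

**(A) Lewis weights** [19], [11]. If $B$ is $m\times n$, has rank $n$ and has no zero row, there is a unique $\tau>0$ with
$$\tau_i^2=B_i\big(B^T\operatorname{diag}(\tau)^{-1}B\big)^{-1}B_i^T.$$
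It satisfies $\tau_i\le1$ and $\sum\tau_i=n$. For polynomially bounded $1/\delta\ge1$, both $\tau$ and $B^TB$ can be found within factors $e^{\pm\delta}$, w.h.p., in $\tilde O((mn+n^\omega)\delta^{-2})$ operations. For $B^TB$ this is row sampling [10]. For $\tau$, it takes $O(\Lambda)$ rounds of approximate leverage scores [11, Corollary 3.3 and Lemma 3.5], each obtained by row sampling and a random projection.

**(B) CountSketch** [7]. For each $k$ there is a random matrix $\Psi$, with $O(k\Lambda)$ rows and $O(\Lambda)$ nonzeros per column, with the following property. For a fixed vector $d$ of polynomially bounded length, any entry of $d$ can be estimated from $\Psi d$ in $\tilde O(1)$ operations. W.h.p. all errors are at most $\|d'\|_2/\sqrt k$, where $d'$ is $d$ without its $k$ entries of largest magnitude.

## II. Reweighted Centers and Their Ellipsoids

Let $w\ge0$ with $\mathbf 1^Tw=1$. We call $(x,y)$ a *$\delta$-central pair for $w$* if $x\in\operatorname{int}X$, $y>0$, and
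$$y^Ts(x')\le1\quad\text{for all }x'\in X,\tag{2.1a}$$
$$y_is_i(x)\ge e^{-\delta}w_i\quad\text{for all }i.\tag{2.1b}$$
For $w>0$, the w-center $x$ and the multipliers $y_i=w_i/s_i(x)$ form a $0$-central pair, because $A^Ty=0$. This is Proposition 2.1 of [12].

For $y>0$, let $v=v(y)$ be $1/n$ times the Lewis weights of $\operatorname{diag}(y)A$. Define
$$Q=Q(y)=n\sum_i\frac{y_i^2}{v_i}a_ia_i^T,\qquad E(y)=\{h\mid h^TQh\le1\}.$$
By (A),
$$v_i=y_i\|a_i\|_{Q^{-1}},\qquad \mathbf 1^Tv=1,\qquad v_i\le1/n.\tag{2.2}$$
If $v=w$ at a w-center, then $E(y)$ has the shape of Freund's ellipsoids. In general $v\neq w$, and we take $v$ as the next weight vector.

Two positive definite forms can be diagonalized in a common basis. Their *geometric mean* is obtained by taking geometric means of the diagonal entries. It does not depend on the basis chosen, and is monotone in both arguments [2, Chapter 4]. For $T$ a power of two, the *iterated mean* of $T$ matrices is formed by taking geometric means in pairs along a balanced binary tree.

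**Theorem 2.1.** Let $w>0$ with $\mathbf 1^Tw=1$, let $\delta\ge0$, and let $T$ be a power of two. Put $v^0=w$. For $t=1,\dots,T$, let $(x^t,y^t)$ be a $\delta$-central pair for $v^{t-1}$, and put $v^t=v(y^t)$. Let $\hat x$ be the average of the $x^t$, let $\hat Q$ be the iterated mean of the $Q(y^t)$, and let $\hat E=\{h\mid h^T\hat Qh\le1\}$.

Then $\operatorname{vol}\hat E\ge\mathrm{vol}^*$, and for every $\gamma\ge\delta+T^{-1}\ln(1/(n\bar w))$,
$$\hat x+e^{-\gamma}\hat E\ \subset\ X\ \subset\ \hat x+\min\{2n,\ n+2\sqrt{n\gamma}+n\gamma\}\,\hat E.$$

**Remark 2.1.** Take exact centers, $w=\mathbf 1/m$, $1/n\le\epsilon\le1$, and $T\ge25\epsilon^{-1}\ln(m/n)$. With $\gamma=\epsilon/25$, the scale factor is at most $e^{.04\epsilon}(1+.44\epsilon)n\le(1+\epsilon)n$.

**Remark 2.2.** Equality constraints, as allowed in [12], are covered by working in the affine hull of $X$, with $n$ replaced by its dimension. The cost of eliminating them is not included in Theorem 1.1.

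We prepare for the proof with two propositions.

**Proposition 2.1.** Let $y>0$ satisfy (2.1a). Let $F$ be an ellipsoid centered at the origin with $\hat x+F\subset X$, and put $\gamma=n^{-1}\ln(\operatorname{vol}E(y)/\operatorname{vol}F)$. Then $\gamma\ge0$ and
$$X\subset\hat x+\min\{2n,\ n+2\sqrt{n\gamma}+n\gamma\}\,E(y).$$

*Proof.* Choose coordinates in which $Q(y)=I$, and put $u_i=a_i/\|a_i\|_2$. By (2.2), $n\sum v_iu_iu_i^T=I$. Write $F$ as the image of the unit ball under a positive definite matrix $P$, and put $r_i=s_i(\hat x)/\|a_i\|_2$.

Containment gives $r_i\ge\|Pu_i\|_2$, and (2.1a) gives $\sum v_ir_i\le1$. By concavity of the logarithm,
$$\sum v_i\ln r_i\ge\sum v_i\,u_i^T(\ln P)u_i=n^{-1}\ln\det P=-\gamma.$$
Since $\ln r\le2(\sqrt r-1)$, we obtain
$$\sum v_i(\sqrt{r_i}-1)^2\le\sum v_i(r_i-1-\ln r_i)\le\gamma.\tag{2.3}$$
In particular $\gamma\ge0$.

Let $x\in X$, and put $\ell=\|x-\hat x\|_2$ and $z_i=u_i^T(x-\hat x)$. Then
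$$\ell^2/n=\sum v_iz_i^2\le\ell\sum y_i|s_i(x)-s_i(\hat x)|\le2\ell,$$
so $\ell\le2n$.

For the other bound we may assume $\ell\ge1$. We have $-\ell\le z_i\le r_i$, and the number $\sigma=\sum v_i(r_i-z_i)=y^Ts(x)$ lies in $[0,1]$. Expanding $\sum v_i(r_i-z_i)(z_i+\ell)\ge0$ gives
$$\ell^2/n\le\sigma\ell+\sum v_iz_i+\sum v_i(r_i-1)z_i.$$
The first sum is at most $1-\sigma\le(1-\sigma)\ell$. In the second, write $r_i-1=2(\sqrt{r_i}-1)+(\sqrt{r_i}-1)^2$. By (2.3) and the Cauchy–Schwarz inequality, that sum is at most $(2\sqrt{\gamma/n}+\gamma)\ell$. Hence $\ell\le n+2\sqrt{n\gamma}+n\gamma$. ∎

**Proposition 2.2.** The iterated mean $\hat Q$ of $Q_1,\dots,Q_T$ satisfies
$$\det\hat Q=\prod_t(\det Q_t)^{1/T},\qquad \|h\|_{\hat Q}\le\prod_t\|h\|_{Q_t}^{1/T},\qquad \|a\|_{\hat Q^{-1}}\le\prod_t\|a\|_{Q_t^{-1}}^{1/T}.$$

*Proof.* For two diagonal matrices the identity is immediate, and both inequalities are Cauchy–Schwarz. Induct along the tree. ∎

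*Proof of Theorem 2.1.* Write $Q_t=Q(y^t)$. By (2.2) and (2.1b),
$$\|a_i\|_{Q_t^{-1}}=v_i^t/y_i^t\le e^\delta s_i(x^t)\,v_i^t/v_i^{t-1}.$$
The weight ratios telescope when we multiply over $t$. Proposition 2.2 and the arithmetic-geometric mean inequality give
$$\|a_i\|_{\hat Q^{-1}}\le e^\delta(n\bar w)^{-1/T}s_i(\hat x)\le e^\gamma s_i(\hat x).$$
This is the first inclusion.

By Proposition 2.1, each $E(y^t)$ has volume at least $\mathrm{vol}^*$. By the determinant identity, so does $\hat E$.

Finally, apply Proposition 2.1 to $y^t$ and $F=e^{-\gamma}\hat E$, and call the resulting number $\gamma_t$. The $\gamma_t$ are nonnegative, and their average is $\gamma$. For $x\in X$,
$$\|x-\hat x\|_{\hat Q}\le\frac1T\sum_t\|x-\hat x\|_{Q_t}\le\frac1T\sum_t\min\{2n,\ n+2\sqrt{n\gamma_t}+n\gamma_t\}.$$
Concavity in $\gamma_t$ gives the second inclusion. ∎

## III. A Canonical Saddle Point Problem

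Section V will reduce the computation of central pairs to the following result.

**Theorem 3.1.** Let $A$ be $m\times n$, of rank $n$ and without zero rows, and let $\rho\ge m$ be polynomially bounded. Let $f(y)=\sum f_i(y_i)$, where each $f_i$ is convex on $[0,\infty)$, $|f_i'|$ and $f_i''$ are polynomially bounded, and $f_i'$ can be evaluated in $O(1)$ operations. Then w.h.p., in $\tilde O(\rho n+n^\omega)$ operations, we can find $h$ and $y\ge0$ such that
$$f(y)-y^TAh'\le f(y')-y'^TAh+1/\rho\tag{3.1}$$
whenever $\|Ah'\|_1\le1$, $y'\ge0$ and $\mathbf 1^Ty'\le1$.

In this section we express the problem through a matrix $M$ whose products with vectors are cheap to approximate. The proof is completed in Section IV.

### The Matrix M

Let $\tau$ be the Lewis weights of $A$, and let $\lambda=c\Lambda$. Using (A), find $\pi$ with $\lambda\tau\le\pi\le8\lambda\tau$ whose sum $N=\tilde O(n)$ is an integer. Put $\Pi=\operatorname{diag}(\pi)$ and $H=A^T\Pi^{-1}A$. Then
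$$a_i^TH^{-1}a_i\le8\lambda\tau_i^2\le8\pi_i^2/\lambda.\tag{3.2}$$

Draw independent matrices $B$ and $B'$, each with $N$ independent rows. A row equals $a_i^T/\pi_i$ with probability $\pi_i/N$. Also draw a matrix $\Sigma$ of independent signs, with $N'=\lceil c\Lambda\rceil n$ rows and $N$ columns. Define
$$C=(B^TB)^{-1}B^T,\quad K=AC,\quad V=B'C,\quad G=\Sigma C^T,\quad P=G^TG/N'.$$
We compute $C,V,V^TV,G,P$ in $\tilde O(n^\omega)$ operations. We never form $K$.

For $z=(\alpha,\beta,y)\in R^N\times R^N\times R^m$, let
$$Mz=\big(K^Ty+V^T(V\alpha-\beta),\ \ \beta-V\alpha,\ \ APA^Ty-K\alpha\big).\tag{3.3}$$
Although $M$ is not symmetric,
$$\|z\|_M^2=z^TMz=\|V\alpha-\beta\|_2^2+\|A^Ty\|_P^2$$
is the square of a seminorm.

**Proposition 3.1.** W.h.p. the following hold.

i) $\|K_i\|_2\le\pi_i$ for every row $K_i$, and $\frac12CC^T\preceq P\preceq2CC^T$. The operator norms of $K,V,M$ are $\tilde O(1)$.

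ii) $\|Bh\|_1+\|B'h\|_1\le O(\Lambda)\|Ah\|_1$ for all $h$.

iii) All entries of $GA^T$ are $\tilde O(1)$. For every $k\le n$ and every integer vector $\xi$ with $\|\xi\|_1\le k$, the mean square of the first $\lceil c\Lambda\rceil k$ entries of $GA^T\xi$ is within a factor $4$ of $\|A^T\xi\|_P^2$.

*Proof.* By (3.2) and the matrix Chernoff bound [24], both $B^TB$ and $B'^TB'$ lie between $H/2$ and $2H$. Hence $\|K_i\|_2^2\le16\pi_i^2/\lambda\le\pi_i^2$. Since $BC$ is an orthogonal projection, we also get $K^TK\preceq2(\max\pi_i)I$ and $V^TV\preceq4I$.

A normalized sign matrix with $l$ rows preserves the squared length of a fixed vector within a factor $2$, except with probability $2e^{-\Omega(l)}$. For a whole $n$-dimensional subspace, the failure probability is $e^{O(n)-\Omega(l)}$. The latter bound gives the claim on $P$, and (i) follows. The former gives the second claim of (iii), since there are at most $(2m+1)^k$ vectors $\xi$. The first claim of (iii) is Hoeffding's inequality applied to $GA^T=\Sigma K^T$.

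For (ii) we follow Talagrand [23]; see also [11]. Let $\Gamma=\Pi^{-1}AH^{-1}A^T\Pi^{-1}$. Then
$$|\Gamma_{il}|\le1,\qquad \sum_i\pi_i\Gamma_{il}^2=\Gamma_{ll}\le1,\qquad \Gamma Ah=\Pi^{-1}Ah.$$
Let $Z$ be the supremum of $\big|\|Bh\|_1-\|Ah\|_1\big|$ over $\|Ah\|_1\le1$. Let $i_1,\dots,i_N$ be the sampled indices, and let $\sigma_t$ be independent signs. Symmetrization and the contraction principle [16, Lemma 6.3 and Theorem 4.12] each cost a factor $2$ inside a convex increasing function. Thus
$$\mathbb Ee^Z\le\mathbb E\exp\Big(4\max_l\Big|\sum_t\sigma_t\Gamma_{i_tl}\Big|\Big)\le2m(1+27/N)^N,$$
where we used $\cosh4x\le1+27x^2$ for $|x|\le1$. Markov's inequality gives $Z=O(\Lambda)$. The same holds for $B'$. ∎

By *rounding* a vector we mean moving each entry independently to an adjacent integer, preserving its expectation. The next proposition, a use of Maurey's empirical method, shows that $K\alpha$ is nearly sparse when $\alpha$ and $\beta$ have small $\ell_1$ norm and $V\alpha$ is near $\beta$.

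**Proposition 3.2.** W.h.p., for all $\alpha,\beta$ and $\theta>0$ with $\|\alpha\|_1/\theta$ polynomially bounded,
$$\sum_i\min\{(K_i\alpha)^2,\theta^2\}=\tilde O\big(\|V\alpha-\beta\|_2^2+\theta\|\alpha\|_1+\theta\|\beta\|_1\big).$$

*Proof.* Fix $B$. The rows $U_i=K_i/\pi_i$ have length at most one, and the rows of $V$ are independent samples from them. Put $t_0=c\sqrt\Lambda$.

For an integer vector $\xi$, let $S_\xi=\{i\mid|U_i\xi|>2t_0\}$. Let $n_\xi$ count the samples falling in $S_\xi$, and write $\pi(S)=\sum_{i\in S}\pi_i$. Then $\mathbb Ee^{-n_\xi}\le e^{-\pi(S_\xi)/2}$. At most $(2N)^k$ integer vectors have $\ell_1$ norm $k$. By Markov's inequality and a union bound, w.h.p.
$$\pi(S_\xi)\le2n_\xi+O(\Lambda)\|\xi\|_1\quad\text{for all }\xi.$$

By the inequalities of Markov and Hoeffding, every real $\alpha$ has a rounding $\xi$ with $\|\xi\|_1\le2\|\alpha\|_1$ and $\max_i|U_i(\xi-\alpha)|\le t_0$. Apply this to $3t_0\alpha/t$. For all $\alpha$ and all $t>0$ we get
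$$\pi\{i\mid|U_i\alpha|>t\}\le2\,\#\{l\mid3|V_l\alpha|>t\}+\tilde O(\|\alpha\|_1/t).$$

Let $\chi(t)=\min\{t^2,\theta|t|\}$. Multiply by $\chi'(t)$ and integrate over $0<t\le\|\alpha\|_1$. Since $|U_i\alpha|\le\|\alpha\|_1$, the result is
$$\sum_i\pi_i\chi(U_i\alpha)\le18\sum_l\chi(V_l\alpha)+\tilde O(\theta\|\alpha\|_1).$$
Finally, $\chi(V_l\alpha)\le4(V_l\alpha-\beta_l)^2+2\theta|\beta_l|$, and $\min\{(K_i\alpha)^2,\theta^2\}\le\max\{1,\pi_i\}\,\pi_i\chi(U_i\alpha)$. ∎

### Approximate Products

From now on we assume the conclusions of both propositions.

**Lemma 3.1.** Let $I$ be a set of coordinates that includes those of $\alpha$ and $\beta$, and let $k\ge c\Lambda$ be a polynomially bounded integer. After $\tilde O((m+k)n+n^\omega)$ preparatory operations, we can answer the following query in $\tilde O(kn+|I|)$ operations: given $\Delta$ supported on $I$, return the entries of $M\Delta$ in $I$, each with error
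$$\tilde O\big(\|\Delta\|_1/k+\|\Delta\|_M/\sqrt k\big).$$
W.h.p. this holds throughout a polynomially long sequence of queries, each of which may depend on $M$ and on earlier answers.

*Proof.* The case $\Delta=0$ is trivial, so scale to $\|\Delta\|_1=k$. Round $\Delta$ to $\xi=(\xi_\alpha,\xi_\beta,\xi_y)$. The Chernoff and Hoeffding bounds give $\|\xi\|_1\le2k$ and $\|M(\xi-\Delta)\|_\infty=\tilde O(1)$. Also $\|\xi-\Delta\|_2^2\le\|\xi-\Delta\|_1\le3k$, so $\|\xi\|_M\le\|\Delta\|_M+\tilde O(\sqrt k)$. It therefore suffices to approximate $M\xi$ with error $\tilde O(1+\|\xi\|_M/\sqrt k)$.

Because $\xi$ has at most $2k$ nonzeros, $\tilde O(kn)$ operations yield $g=A^T\xi_y$, $h=C\xi_\alpha$, and the terms of (3.3) that do not involve $K$ or $P$. What remains is
$$d=(C^Tg,\ APg-Ah).$$
At the same cost we find $\nu$ within a factor $2$ of $\|\xi\|_M$. For this we use Proposition 3.1(iii) if $2k\le n$, and compute $g^TPg$ directly otherwise. Put $\theta=\Lambda^c(1+\nu/\sqrt k)$.

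*Single entries.* An entry of $C^Tg$ or $Ah$ costs $O(n)$ operations. To handle $APg$, choose $k$ rows $G_l$ independently and uniformly, and let $\hat h$ be the average of the vectors $G_l^T(G_lg)$. Then $a_i^T\hat h$ has mean $a_i^TPg$. By Proposition 3.1(iii), its variance is $\tilde O(\|g\|_P^2/k)$. Form $O(\Lambda)$ fresh copies of $\hat h$ and take medians of the values $a_i^T\hat h$. This defines estimates $\hat d_i$, each computable in $\tilde O(n)$ operations, with $|\hat d_i-d_i|\le\theta$ w.h.p.

We define the answer to be $\hat d_i$ if $|\hat d_i|>4\theta$, and zero otherwise. Its error is at most $5\theta$.

*Locating the nonzero answers.* The vectors $C^Tg$ and $APg$ have Euclidean length $\tilde O(\|\xi\|_M)$. Together with Proposition 3.2, this gives
$$\sum_i\min\{d_i^2,\theta^2\}=\tilde O(\|\xi\|_M^2+\theta k)\le k'\theta^2$$
for a fixed integer $k'=\tilde O(k)$. So at most $k'$ entries exceed $\theta$ in magnitude, and a sketch (B) with parameter $k'$ estimates all entries within $\theta$. We evaluate $\hat d_i$ only for those $i\in I$ whose sketch estimate exceeds $2\theta$ in magnitude. There are at most $k'$ such indices, and they include every nonzero answer.

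To obtain $\Psi d$, write $\Psi=(\Psi_1,\Psi_2)$ and store $\Psi_1C^T$ and $\Psi_2A$ in advance. If $k\le n$, store $(\Psi_2A)P$ as well. If $k>n$, compute $Pg$ during the query. In both cases the stated operation counts hold.

*Adaptivity.* The definition of the answers does not involve $\Psi$. Consider the ideal run that evaluates every $\hat d_i$. Its vectors $d$ are independent of $\Psi$, so w.h.p. the sketch succeeds on all of them. By induction on the queries, the actual run then coincides with the ideal run. ∎

## IV. Solving the Canonical Problem

We arrange prox steps in a binary tree, so that accurate products are rare and frequent products are cheap.

Write $\alpha$ and $\beta$ as differences of nonnegative vectors, and keep the name $M$ for the matrix of the same bilinear form in the $m+4N$ nonnegative variables. Lemma 3.1 still applies, because taking the differences preserves $\|\cdot\|_M$ and does not increase $\|\cdot\|_1$. Put $f_i=0$ on the coordinates of $\alpha$ and $\beta$.

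By Proposition 3.1(i), the entries of $M$ in the row and column of $y_i$ are bounded in magnitude by $\mu_i=(1+2\max_l\pi_l)\pi_i$. Choose $\kappa=\tilde O(1)$ that bounds $1$, $\|M\|$ and all these $\mu_i$. Put $\mu_i=\kappa$ on the other coordinates. Then $\sum\mu_i=\tilde O(n)$.

For a depth $J$ to be chosen, set
$$\sigma=\frac1{6J},\qquad\vartheta=\frac{\sigma}{200J},\qquad\eta_j=\frac\vartheta\kappa\,(2-2\sigma)^j.$$
Let $I_j=\{i\mid\mu_i>2^{-j}\kappa\}$ for $j<J$, and let $I_J$ contain all coordinates. Thus $I_0$ is empty, $|I_j|=\tilde O(2^jn)$ for $j<J$, and
$$\eta_j|M_{il}|\le\vartheta\quad\text{unless both }i,l\in I_j.\tag{4.1}$$

Call the sets $I_j\setminus I_{j-1}$ *blocks*. A vector on a union of blocks is *feasible* if it is nonnegative and its sum on each block is at most $R_0=c\Lambda$. Define
$$\|z\|_*^2=J\sum_{\text{blocks }S}\|z_S\|_1^2,\qquad D(u,p)=2JR_0\sum_i\Big(u_i\ln\frac{u_i}{p_i}-u_i+p_i\Big).$$
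Both expressions are additive over blocks. On a feasible block, $\sum u_i\ln u_i$ is $1/R_0$-strongly convex in $\ell_1$. Hence $D(u,p)\ge\|u-p\|_*^2\ge\|u-p\|_1^2$.

For feasible $p>0$, let $\operatorname{prox}(p,r,\eta)$ be the feasible minimizer $p'$ of $\eta(r^Tu+f(u))+D(u,p)$. Its optimality conditions give, for all feasible $u$,
$$\eta\big[r^T(p'-u)+f(p')-f(u)\big]\le D(u,p)-D(u,p')-D(p',p).\tag{4.2}$$

**Algorithm 1.** The procedure $\mathrm{Solve}_j(p,q,r)$ acts on vectors indexed by $I_j$, and $\mathrm{Solve}_0$ does nothing. For vectors indexed by $I_{j+1}$, let $\mathrm{Half}_j(p,q,r)$ apply $\mathrm{Solve}_j$ on $I_j$ and $\operatorname{prox}(p,r,\eta_j/(1-\sigma))$ on the remaining block. Then $\mathrm{Solve}_{j+1}(p,q,r)$ is as follows.

*Step 1.* Set $z^1=\mathrm{Half}_j(p,q,r)$.

*Step 2.* Using Lemma 3.1, compute $r'=r+M(z^1-q)+d$ on $I_{j+1}$, where the error $d$ satisfies
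$$\eta_j\|d\|_\infty\le\vartheta\|z^1-q\|_1+\vartheta\sqrt{\eta_j}\,\|z^1-q\|_M.\tag{4.3}$$
A value $k=\tilde O(1+\eta_j/\vartheta^2)$ suffices.

*Step 3.* Set $p'=\operatorname{prox}(p,r',\eta_j)$ and $z^2=\mathrm{Half}_j(p',z^1,r')$.

*Step 4.* Return $z=(z^1+z^2)/2$.

**Lemma 4.1.** Let $p>0$ be feasible, and put
$$\Phi(z,u)=(r+M(z-q))^T(z-u)+f(z)-f(u).$$
If (4.3) holds at every call, then $z=\mathrm{Solve}_j(p,q,r)$ satisfies, for all feasible $u$ on $I_j$,
$$\eta_j\Phi(z,u)\le(1-\sigma)D(u,p)-\sigma\|z-u\|_*^2+20j\vartheta\|p-q\|_*^2+\tfrac14\eta_j\|z-q\|_M^2.\tag{4.4}$$

*Proof.* For $j=0$ both sides vanish. Assume (4.4) for $j$, and write $\eta=\eta_j$.

Consider first an output $z$ of $\mathrm{Half}_j$. Add (4.4) on $I_j$ to $1-\sigma$ times (4.2) on the remaining block. This gives (4.4) on $I_{j+1}$, but with the entries of $M$ outside $I_j\times I_j$ replaced by zero. By (4.1), restoring them adds to the right side at most
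$$\vartheta\|z-q\|_*\|z-u\|_*+\tfrac14\vartheta\|z-q\|_*^2.\tag{4.5}$$

Now consider $\mathrm{Solve}_{j+1}$. Let $\ell_0,\dots,\ell_4$ be the $\|\cdot\|_*$ norms of
$$p-q,\qquad p'-p,\qquad u-p',\qquad z^1-p',\qquad z^2-u,$$
and let $\ell$ be their sum. Any two of the six points involved are within $\ell$ of each other.

We add three inequalities: the one for $z^1$ compared with $p'$, inequality (4.2) for Step 3, and the one for $z^2$ compared with $u$. The two errors (4.5) total at most $\frac52\vartheta\ell^2$. By (4.3), the terms containing $d$ contribute at most
$$\eta\|d\|_\infty(\ell_2+\ell_4)\le\tfrac32\vartheta\ell^2+\tfrac12\vartheta\eta\|z^1-q\|_M^2.$$
Since $\frac14+\frac12\vartheta\le\frac13$, we obtain
$$\begin{aligned}\eta\Phi(z^1,u)+\eta\Phi(z^2,u)\le{}&D(u,p)-\sigma\sum_{i=1}^4\ell_i^2+20j\vartheta(\ell_0^2+\ell_3^2)+4\vartheta\ell^2\\&+\tfrac13\eta\|z^1-q\|_M^2+\tfrac14\eta\|z^2-z^1\|_M^2.\end{aligned}$$

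For the midpoint $z$, expansion and convexity of $f$ give
$$\Phi(z^1,u)+\Phi(z^2,u)\ge2\Phi(z,u)+\tfrac12\|z^2-z^1\|_M^2.$$
Also $\|z^1-q\|_M^2\le\frac32\|z-q\|_M^2+\frac34\|z^2-z^1\|_M^2$. On substitution, the terms in $\|z^2-z^1\|_M^2$ cancel. Using $\ell^2\le5\sum\ell_i^2$ and $20J\vartheta=\sigma/10$, we arrive at
$$2\eta\Phi(z,u)\le D(u,p)-.9\sigma(\ell_2^2+\ell_3^2+\ell_4^2)+20(j+1)\vartheta\ell_0^2+\tfrac12\eta\|z-q\|_M^2.$$
Since $\|z-u\|_*\le(\ell_2+\ell_3+\ell_4)/2$, the negative term is at most $-1.2\sigma\|z-u\|_*^2$. Multiplying by $1-\sigma\ge5/6$ gives (4.4) for $j+1$. ∎

*Proof of Theorem 3.1.* Run $\mathrm{Solve}_J$ with $p=\mathbf 1/(m+4N)$ and $q=r=0$. For feasible $u$, the quantity $D(u,p)+\|p\|_*^2$ is at most $(J\Lambda)^{O(1)}$, while $\eta_J\ge\frac562^J\vartheta/\kappa$. We can therefore choose $J$ with $2^J=\tilde O(\rho)$ so that (4.4) gives
$$f(z)-f(u)-u^TMz+\tfrac34\|z\|_M^2\le1/(2\rho).\tag{4.6}$$

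Let $z$ represent $(\alpha,\beta,y)$, and return $y$ and $h=C\alpha-PA^Ty$. Given $h'$ and $y'$, let $u$ represent $(Bh',B'h',y')$ by positive and negative parts. It is feasible by Proposition 3.1(ii). Since $CB=I$, we have $VBh'=B'h'$ and $KBh'=Ah'$. Thus (3.3) gives $u^TMz=y^TAh'-y'^TAh$, and (3.1) follows.

We next account for the prox steps. On a block, the optimality conditions are
$$2JR_0\ln(u_i/p_i)+\eta\big(r_i+f_i'(u_i)\big)+\mu=0,$$
with $\mu\ge0$ complementary to $\sum u_i\le R_0$. All $|r_i|$ and $|\ln p_i|$ are polynomially bounded, since each input arises from at most $J$ products and $J$ prox steps. The left side increases with $\ln u_i$, and the resulting $\sum u_i$ decreases with $\mu$.

Two nested bisections, followed by a rescaling if the sum constraint is active, satisfy complementarity exactly and the equations within $e^{-c\Lambda}$. This takes $\tilde O(1)$ operations per coordinate, and (4.2) then holds with additive error $\tilde O(e^{-c\Lambda})$. The $O(2^J)$ such errors enter Lemma 4.1 with coefficients at most one. They add less than $1/(2\rho)$ to (4.6).

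Finally, there are $2^{J-j}$ calls at level $j$. Each costs $\tilde O(2^jn+|I_j|)$ operations apart from its subcalls. Summing over levels, and preparing Lemma 3.1 once per level, gives $\tilde O(\rho n+n^\omega)$. ∎

## V. Computing Weighted Centers

For $\bar x\in\operatorname{int}X$, define
$$\Theta(\bar x)=\max_{x\in X}\frac1m\sum_i\frac{s_i(x)}{s_i(\bar x)}.$$
This equals one at the analytic center. A single point with small $\Theta$ lets us find central pairs for all weight vectors, at a cost that does not depend on $\bar w$.

**Theorem 5.1.** Suppose $\bar x$ is given with $\Theta(\bar x)\le9$. Let $w\ge0$ with $\mathbf 1^Tw=1$, and let $1/\delta\ge1$ be polynomially bounded. W.h.p., in $\tilde O(mn\delta^{-2}+n^\omega)$ operations, we can find a $\delta$-central pair $(x,y)$ for $w$ with $y_is_i(\bar x)\ge\delta/(126m)$ for all $i$.

For the proof, translate and rescale so that $\bar x=0$ and $b=\mathbf 1$. Then $\mathbf 1^Ts(x)\le9m$ and $\|Ax\|_1\le10m$ on $X$. We first obtain (2.1b) in a mean square sense.

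**Lemma 5.1.** Let $\lambda\ge0$ with $\mathbf 1^T\lambda=1$, and let $1/\xi\ge1$ be polynomially bounded. W.h.p., in $\tilde O(mn\xi^{-2}+n^\omega)$ operations, we can find $\tilde x\in X$ and $\tilde y>0$ such that $\tilde y^Ts(x)\le(1+\xi)^2$ on $X$ and
$$\sum_i\Big(\sqrt{\lambda_i}-\sqrt{\tilde y_is_i(\tilde x)}\Big)_+^2\le\xi^2.$$

*Proof.* Put $\zeta=\xi^2/4$, $\nu=\zeta/(9m)$ and $\phi(y)=\sum\lambda_i\ln(y_i+\nu)$. Apply Theorem 3.1 with $\rho=200m/\zeta$ and $f(y)=(20\cdot\mathbf 1^Ty-\phi(20y))/(200m)$. Multiply the outputs $h$ and $y$ by $10m$ and $20$, respectively. With $\sigma=\max_{x\in X}y^Ts(x)$, we get
$$\sigma-\phi(y)\le y'^Ts(h)-\phi(y')+\zeta\quad\text{whenever }y'\ge0,\ \mathbf 1^Ty'\le20.$$

The point $h$ may be infeasible. Let $t\ge0$ be its largest constraint violation, and put $\tilde x=h/(1+t)$. Then $\tilde s=s(\tilde x)=(s(h)+t\mathbf 1)/(1+t)\ge0$.

Suppose $y''\ge0$ satisfies $y''^Ts(x)\le10$ on $X$, so that in particular $\mathbf 1^Ty''\le10$. If $t>0$, form $y'$ by adding $10$ to a most violated coordinate of $y''$. Otherwise take $y'=y''$. Then $y'^Ts(h)\le(1+t)y''^T\tilde s-10t\le y''^T\tilde s$, and $\phi(y')\ge\phi(y'')$. Therefore
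$$\sigma-\phi(y)\le y''^T\tilde s-\phi(y'')+\zeta.\tag{5.1}$$

If $\sigma>1$, the choice $y''=y/\sigma$ gives $(\sqrt\sigma-1)^2\le\sigma-1-\ln\sigma\le\zeta$. So in every case $\tilde y=y+\nu\mathbf 1$ satisfies
$$\tilde y^Ts(x)\le(1+\sqrt\zeta)^2+\zeta\le(1+\xi)^2\quad\text{on }X.$$

Next put $\tau_i=(1-\tilde y_i\tilde s_i/\lambda_i)_+$, with $\tau_i=0$ if $\lambda_i=0$. The choice $y_i''=y_i+\tau_i\tilde y_i\le2\tilde y_i$ is allowed in (5.1). Since $\sigma\ge y^T\tilde s$, it gives
$$\zeta\ge\sum\lambda_i\big(\ln(1+\tau_i)-\tau_i(1-\tau_i)\big)\ge\tfrac12\sum\lambda_i\tau_i^2.$$
Finally, $(\sqrt{\lambda_i}-\sqrt{\tilde y_i\tilde s_i})_+\le\sqrt{\lambda_i}\,\tau_i$. ∎

*Proof of Theorem 5.1.* We apply the lemma repeatedly to the part of the weights not yet accounted for. Put $\xi=\delta/8$ and $d_i^0=\sqrt{w_i}$. As long as $\theta_r=\|d^r\|_2$ exceeds $\xi/\sqrt{9m}$, apply Lemma 5.1 with $\lambda_i=(d_i^r/\theta_r)^2$. Call the result $(\tilde x^r,\tilde y^r)$, and set
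$$d_i^{r+1}=\Big(d_i^r-\theta_r\sqrt{\tilde y_i^rs_i(\tilde x^r)}\Big)_+.$$
Then $\theta_{r+1}\le\xi\theta_r$, so the process ends after $O(\ln m)$ rounds. At the final index $r$, take $\tilde x^r=0$ and $\tilde y^r=\mathbf 1/(9m)$, and redefine $\theta_r=\xi$. We now have
$$\sqrt{w_i}\le\sum_r\theta_r\sqrt{\tilde y_i^rs_i(\tilde x^r)},\qquad \theta:=\sum_r\theta_r\le1+3\xi.$$

Let
$$x=\frac1\theta\sum_r\theta_r\tilde x^r,\qquad y=\frac1{\theta(1+\xi)^2}\sum_r\theta_r\tilde y^r.$$
Condition (2.1a) holds by averaging. By the Cauchy–Schwarz inequality,
$$y_is_i(x)\ge\frac{w_i}{\theta^2(1+\xi)^2}\ge e^{-8\xi}w_i,$$
which is (2.1b). The final term makes $x$ interior and gives $y_i\ge\delta/(126m)$. ∎

The same theorem also produces the point $\bar x$ that it requires.

**Corollary 5.1.** From any $\bar x\in\operatorname{int}X$ we can find, w.h.p. in $\tilde O(mn+n^\omega)$ operations, a point $x^+\in\operatorname{int}X$ with $\Theta(x^+)\le\max\{2,\frac27\Theta(\bar x)\}$.

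*Proof.* Let $\psi(x)=m^{-1}\sum s_i(x)/s_i(\bar x)$. If $\psi$ is constant, take $x^+=\bar x$. Otherwise add the constraint $\psi(x)\le8$, obtaining a polytope $X'$. On $X'$, the $m+1$ slack ratios relative to $\bar x$ sum to at most $8m+8/7$, so Theorem 5.1 applies. Use $\delta=1/2$, with weight $1/m$ on each old constraint and zero on the new one.

For the resulting point $x^+$, conditions (2.1) show that $\psi^+(x)=m^{-1}\sum s_i(x)/s_i(x^+)$ is at most $2$ on $X'$. If $x\in X\setminus X'$, then $\bar x+t(x-\bar x)\in X'$ for $t=7/(\psi(x)-1)$. As $\psi^+$ is affine and $\psi^+(\bar x)\ge0$, we get $t\psi^+(x)\le2$. Thus $\psi^+(x)\le\frac27\psi(x)$. ∎

## VI. A Rounding Algorithm

We now combine Sections II and V. The data are $A,b,x^0,L,\epsilon$ as in Theorem 1.1.

**Algorithm 2.**

*Step 0.* Set $\delta=\epsilon/100$ and $w=\mathbf 1/m$. Let $T\ge1$ be the least power of two with $T\ge\delta^{-1}\ln(m/n)$.

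*Step 1. (Initial centering.)* Starting from $x^0$, apply Corollary 5.1 a total of $\lceil L\rceil$ times. Call the result $\bar x$.

*Step 2. (Reweighting.)* For $t=1,\dots,T$:

- (a) Use Theorem 5.1 at $\bar x$ to find a $\delta$-central pair $(x^t,y^t)$ for $w$.
- (b) Use (A) to estimate $v(y^t)$ within $e^{\pm\delta/8}$. Normalize the estimate to sum one, and let it be the new $w$.
- (c) Use (A) to find $\tilde Q_t$ within $e^{\pm\delta/4}$ of $n\sum_i(y_i^t)^2a_ia_i^T/w_i$.

*Step 3. (Averaging.)* Find $\tilde Q$ within $e^{\pm\delta/2}$ of the iterated mean of the $\tilde Q_t$. Return
$$\hat x=\frac1T\sum_{t=1}^Tx^t,\qquad F=e^{-7\delta/2}\{h\mid h^T\tilde Qh\le1\}.$$

*Proof of Theorem 1.1.* There are polynomially many randomized calls, so w.h.p. all succeed. Since $\Theta(x^0)\le e^L$ and $2/7<1/e$, Step 1 ends with $\Theta(\bar x)\le2$.

Each new $w$ is within $e^{\pm\delta/4}$ of $v(y^t)$. Thus the pairs satisfy the hypothesis of Theorem 2.1 with $2\delta$ in place of $\delta$, and we may take $\gamma=3\delta$. Each $\tilde Q_t$ is within $e^{\pm\delta/2}$ of $Q(y^t)$. By monotonicity of the mean, $\tilde Q$ is within $e^{\pm\delta}$ of $\hat Q$. Hence
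$$e^{-4\delta}\hat E\subset F\subset e^{-3\delta}\hat E.$$
Theorem 2.1 now gives $\hat x+F\subset X$ and $\operatorname{vol}F\ge e^{-4\delta n}\mathrm{vol}^*$. Because $n\epsilon\ge1$, the scale factor is at most
$$e^{4\delta}\big(n+2\sqrt{3n\delta}+3n\delta\big)\le e^{.04\epsilon}(1+.38\epsilon)n\le(1+\epsilon)n.$$

Step 1 costs $\tilde O((mn+n^\omega)L)$ operations. Step 2 has $\tilde O(1/\epsilon)$ rounds, each costing $\tilde O((mn+n^\omega)\epsilon^{-2})$.

It remains to carry out Step 3. If $h\in E(y^t)$, then $\sum y_i^t|a_i^Th|\le1$ by (2.2). The lower bound on $y^t$ in Theorem 5.1, together with Proposition 2.1, gives
$$\frac{\delta}{126m}E(y^t)\subset X-\bar x\subset2nE(y^{t'})\quad\text{for all }t,t'.$$
So all the matrices in the tree are within polynomially bounded factors of one another.

To compute one geometric mean, use the classical arithmetic-harmonic iteration
$$(Q',Q'')\leftarrow\Big(\tfrac12(Q'+Q''),\ 2(Q'^{-1}+Q''^{-1})^{-1}\Big).$$
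In a common diagonalizing basis, it preserves the product of corresponding entries. If their ratio is $r\ge1$, it replaces $r-1$ by $(r-1)^2/(4r)\le(r-1)/4$. Thus $O(\Lambda)$ iterations give the mean within $e^{\pm\delta/(2T)}$. By monotonicity, the errors over the levels of the tree combine to at most $e^{\pm\delta/2}$. The $T-1$ means cost $\tilde O(n^\omega/\epsilon)$ operations in all. ∎
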